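# Optimal Regret for Every Proper Loss from Few Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** U-calibration asks for forecasts that serve an agent whose proper loss is unknown. With $K$ outcomes and $T$ rounds, the best known loss-independent forecaster is within a factor $O(K\log T)$ of the minimax regret of every proper loss. It has been open whether the exact rate in $T$ is attainable.

We determine how much a forecaster must learn about the loss to do better. If it may evaluate the loss at $Q$ forecasts of its choice, the best possible factor over bounded proper losses, with an additive $K$ in the benchmark, is
$$\Theta\Big(1+\frac{K\log T}{\log Q}\Big)$$
for all $K\ge5$, $T\ge \mathrm{poly}(K)$ and $Q\ge\mathrm{poly}(2^K,\log T)$. For fixed $K$, one algorithm therefore attains the minimax rate of every bounded proper loss from $T^{0.01}$ evaluations, and no algorithm guarantees a constant factor from $T^{o(1)}$. The lower bound also covers loss-independent forecasters. The algorithm explores only the deep points of a Gibbs measure on loss vectors, and its analysis shows that minimax play never needs the others.

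## 1 Introduction

A forecasting service publishes a distribution $P_t\in\Delta_K$ before each outcome $y_t\in\{e_1,\dots,e_K\}$. An agent who best-responds to these forecasts is in effect scoring them with a proper loss $\ell$, and has regret
$$\mathrm{Reg}_\ell=\max_{y_1,\dots,y_T}\Big\{\mathbb E\sum_{t=1}^T\ell(P_t,y_t)-\inf_{p\in\Delta_K}\sum_{t=1}^T\ell(p,y_t)\Big\}.$$
By running an algorithm designed for $\ell$, the agent could instead obtain the minimax regret $V_T(\ell)$. The service would like to match this.

Kleinberg et al. (2023) and Luo et al. (2024) obtained $O(\sqrt T)$ regret for all bounded proper losses at once. Frongillo et al. (2026a) added logarithmic regret for smooth losses, and asked whether one algorithm can attain the optimal rate of *every* proper loss, up to constant or logarithmic factors. Building on Dewasurendra (2026), Frongillo et al. (2026b) gave a loss-independent forecaster with regret $O(K\log T)\cdot V_T(\ell)$. They showed that this particular forecaster can lose a factor $K$, and left exact optimality open.

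At the other extreme, a forecaster that tabulates the loss on a grid of $T^{O(K)}$ points can play near-optimally by dynamic programming. Between these extremes, a service can ask its user a limited number of questions: *if we announced $p$, what would you lose under each outcome?* We find out how many such questions optimal regret requires.

### 1.1 Our Contributions

Let $\mathcal L$ be the set of proper losses with values in $[-1,1]$. A *query* at $p$ returns the vector $\ell(p)=(\ell(p,e_i))_{i\le K}$. Define
$$\rho(K,T,Q)=\inf_{\text{forecasters with at most }Q\text{ queries}}\ \sup_{\ell\in\mathcal L}\ \frac{\mathrm{Reg}_\ell}{V_T(\ell)+K}.$$
The additive $K$ has no effect on rates in $T$.

**Theorem 1.** *There is a universal constant $C$ such that:*

*(a) if $T\ge3$ and $Q\ge(2^K\log T)^C$, then $\displaystyle\rho(K,T,Q)\le C\Big(1+\frac{K\log T}{\log Q}\Big)$;*

*(b) if $K\ge5$ and $T\ge K^C$, then for every $Q\ge0$, $\displaystyle\rho(K,T,Q)\ge \frac1C\Big(1+\frac{K\log T}{\log (Q+K\log T)}\Big)$.*

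For fixed $K\ge5$ and large $T$, the two parts give:

| Queries | Best factor |
|---|---|
| none | $\Omega(K\log T/\log\log T)$ |
| $(\log T)^{C+1}$ | $\Theta(K\log T/\log\log T)$ |
| $T^\beta$, for fixed $0<\beta\le K$ | $\Theta(K/\beta)$ |

The first row rules out a uniform constant factor for loss-independent forecasters. It also shows that the guarantee of Frongillo et al. (2026b) is optimal, jointly in $K$ and $T$, up to $\log\log T$. The last row shows that a sublinear number of queries removes the $\log T$, whereas removing the $K$ takes $T^{\Omega(K)}$ queries.

The algorithm also gives simultaneous guarantees. With $T^2$ queries per agent and $T$ large, one stream of forecasts serves any $M$ agents within a factor $O(K+\log M+\log\log T)$ (Appendix A).

The proofs rest on three ideas.

- **Half of the optimal hedge suffices.** At a constant-factor cost, minimax play against a convex set of comparators can use midpoints between a comparator and a feasible loss vector. If the comparators lie deep inside the feasible set, so do these midpoints.
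- **Deep points are cheap to learn.** About $e^{O(b)}$ queries reveal all points of depth $e^{-b}$ under a Gibbs measure. The forecaster can then absorb $b$ nats of information about the best forecast at a cost of $O(V_T+K)$. There are only $O(K\log T)$ nats to absorb.
- **Hidden actions can be nested.** Our hard loss contains about $K\log T/\log Q$ estimation problems. The answer to each is stored in an action that is the best response only on a tiny set of forecasts. A forecaster who knows the loss pays for one problem, and a forecaster with $Q$ queries pays for all of them.

### 1.2 Related Work

**Instance-optimal online learning.** For centrally symmetric online linear optimization, Srebro et al. (2011) showed that mirror descent is nearly minimax optimal. Gatmiry et al. (2024) compute a regularizer that is optimal up to a constant, at a cost exponential in the dimension and independent of $T$. They leave nonsymmetric problems open. Proper losses are such problems, and Theorem 1(b) shows that for them the cost must grow polynomially with $T$. Section 3 uses the dual view of Abernethy et al. (2009) and a value function in the style of Foster et al. (2018). Smoothing such a function also appears in Gatmiry et al. (2024).

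**Oracle complexity.** Hazan and Koren (2016), Attias et al. (2026) and Weibel et al. (2026) bound the worst-case regret over a class of problems in terms of oracle calls. We compare with the minimax regret of each individual loss.

**Other tools.** The Gibbs potential is that of continuous exponential weights (Cover, 1991; Hazan et al., 2007). Our exploration step is inspired by cap coverings (Bárány and Larman, 1988). Hiding information in nested balls goes back to Nemirovski and Yudin (1983).

## 2 Setting and Preliminaries

The horizon is known and the adversary is oblivious. Queries may be made adaptively at any time, and they are the forecaster's only access to $\ell$. Computation is unrestricted. Vector inequalities are coordinatewise, logarithms are natural, and $O(\cdot)$ hides universal constants.

**Proper losses.** For $c\in\mathbb R_+^K$, write $|c|=\sum_ic_i$ and $H(c)=\inf_p\langle c,\ell(p)\rangle$. Propriety says that $p=c/|c|$ attains this infimum. The function $H$ is concave and superadditive. Let $\mathcal A$ be the closed convex hull of $\{\ell(p):p\in\Delta_K\}$. By the minimax theorem,
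$$\langle p,u\rangle\ge H(p)\ \text{ for all }p\in\Delta_K\quad\Longrightarrow\quad u\ge a\ \text{ for some }a\in\mathcal A. \tag{1}$$

We abbreviate $V=V_T(\ell)$. A *process* is a random outcome sequence $y_1,\dots,y_\tau$ stopped at a bounded stopping time $\tau\ge0$. We write $p_t$ for the conditional law of $y_t$.

**Lemma 2.** *For any process, $\mathbb E\big[\sum_{t\le\tau}H(p_t)-H(\sum_{t\le\tau}y_t)\big]\le V\cdot\mathbb E\lceil\tau/T\rceil$.*

*Proof.* Suppose first that $1\le\tau\le T$. Extend the sequence to length $T$ with i.i.d. draws from the empirical distribution of $y_1,\dots,y_\tau$. By Jensen's inequality, this does not decrease the left side. Every forecaster has expected loss at least $\mathbb E\sum_tH(p_t)$ on the extended sequence, so the left side is at most $V$. For general $\tau$, split time into blocks of length $T$, use superadditivity, and apply this bound conditionally to each block that is started. ∎

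Taking $\tau=1$ shows that $V\ge0$.

**Cutting planes.** We use Grünbaum's inequality: under a log-concave density, every closed halfspace containing the mean has probability at least $1/e$ (Lovász and Vempala, 2007). The next lemma is a version of the "ellipsoid against hope" argument of Papadimitriou and Roughgarden (2008).

**Lemma 3.** *Let $v:\Delta_K\to[-3,3]^K$. With $O(K\log T)$ evaluations of $v$, one can find either a point $p$ with $\langle p,v(p)\rangle>0$, or a convex combination of evaluated vectors that is at most $\mathbf 1/T$.*

*Proof.* Start from $\Delta_K$. Evaluate $v$ at the centroid $p_k$ of the current region, and stop if $\langle p_k,v(p_k)\rangle>0$. Otherwise keep only the points with $\langle p,v(p_k)\rangle>0$, which multiplies the volume by at most $1-1/e$. Within $O(K\log T)$ steps, the relative volume is below $(6T)^{-K}$.

If no suitable combination exists, the minimax theorem gives $p^*$ with $\langle p^*,v(p_k)\rangle>1/T$ for every $k$. Then all of $(1-\frac1{6T})p^*+\frac1{6T}\Delta_K$ has survived, a contradiction. ∎

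## 3 Warm-up with a known loss

A minimax strategy may use extreme points of $\mathcal A$ that are very hard to find by queries. We first show that it suffices to move halfway from a comparator toward such a point.

**Lemma 4 (Half hedging).** *Let $\mathcal D\subseteq[-1,2]^K$ be nonempty, compact and convex, and put $h(c)=\min_{w\in\mathcal D}\langle c,w\rangle$. Suppose $h(c)\ge H(c)-|c|/T$ on $\mathbb R_+^K$, and let $\varepsilon=(V+1)/T$. Then one can choose $w_t\in\mathcal D$ and $a_t\in\mathcal A$, as functions of $y_1,\dots,y_{t-1}$, so that $a_t\le w_t+\varepsilon\mathbf 1$ and, for all $n\le T$,*
$$\sum_{t\le n}\Big\langle \frac{w_t+a_t}2,\,y_t\Big\rangle\le h\Big(\sum_{t\le n}y_t\Big)+6V+23K .$$

*Proof.* For $c\in\mathbb R^K$, define
$$\Psi_0(c)=\inf_{\text{processes}}\mathbb E\Big[h\Big(c+\sum_{t\le\tau}y_t\Big)-\sum_{t\le\tau}\big(H(p_t)-\varepsilon\big)\Big].$$
This function is concave, and Lemma 2 gives $\Psi_0(0)\ge-V$. Taking $\tau=0$, using superadditivity of $h$, and prefixing one round with law $p$ give, respectively,
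$$\Psi_0\le h,\qquad \Psi_0(c+x)\ge\Psi_0(c)+h(x),\qquad \sum_ip_i\Psi_0(c+e_i)-\Psi_0(c)\ge H(p)-\varepsilon. \tag{2}$$
In particular, $\Psi_0$ is finite and Lipschitz.

Let $\Psi(c)=\mathbb E\,\Psi_0(c+X)$, where the $X_i$ are independent with density $1/(\pi\cosh x)$. Then $\Psi$ is smooth and concave, and it also satisfies (2), the first part by Jensen's inequality. Since $\mathbb E|X_i|\le2$, we have $\Psi(0)\ge-V-4K$.

Fix $c$, and let $w=\nabla\Psi(c)$ and $u_i=\Psi(c+e_i)-\Psi(c)$. The second part of (2) gives $w\in\mathcal D$. The third part and (1) give $a\in\mathcal A$ with $a\le u+\varepsilon\mathbf 1$. Concavity gives $u\le w$.

Let $\psi(x)=\Psi(c+xe_i)$. Second differences of $\Psi_0$ are nonpositive, and shifting the noise by $xe_i$ changes its density by a factor of at most $e^{|x|}$. Hence $\psi''(\theta x)\ge e\,\psi''(x)$ for $\theta,x\in[0,1]$, and
$$\psi(\theta)-\psi(0)-\theta w_i=\theta^2\int_0^1(1-x)\psi''(\theta x)\,dx\ge e\theta^2(u_i-w_i).$$
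With $\theta=1/(2e)$, this yields
$$\frac{w_i+a_i}2\le\frac{\Psi(c+\theta e_i)-\Psi(c)}\theta+\frac\varepsilon2 .$$
In round $t$, use the pair $(w,a)$ belonging to $c=\theta\sum_{s<t}y_s$. The sum telescopes to at most $h(\sum_{t\le n}y_t)+2e(V+4K)+(V+1)/2$. ∎

## 4 Unknown losses

**Inner and outer bodies.** If $\mathcal P$ is the set of forecasts queried so far, the forecaster knows the closed convex sets
$$\mathcal O=\{w\in[-1,2]^K:\langle p,w\rangle\ge H(p)\text{ for all }p\in\mathcal P\},$$
$$\mathcal I=\{w\in\mathbb R^K: w+\mathbf 1/T\ge a\text{ for some }a\in\mathrm{conv}\,\ell(\mathcal P)\}.$$
Queries shrink $\mathcal O$ and enlarge $\mathcal I$. The outer body always contains $\mathcal A+[0,1]^K$. Any $w\in\mathcal I$ can be played, with error at most $1/T$, by randomizing over queried forecasts.

Given $w\in[-1,2]^K$, Lemma 3 with $v(p)=\ell(p)-w$ uses $O(K\log T)$ queries to ensure that $w\notin\mathcal O$ or $w\in\mathcal I$. We call this *probing* $w$.

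**The Gibbs measure.** For a count vector $c$ and $\eta>0$, let
$$Z_c(E)=3^{-K}\int_Ee^{-\eta\langle c,w\rangle}dw,\qquad \mu_c(E)=\frac{Z_c(E\cap\mathcal O)}{Z_c(\mathcal O)},\qquad F(c)=-\frac1\eta\log Z_c(\mathcal O).$$
We have $F(0)\ge0$. Also, $F$ can only increase when $\mathcal O$ shrinks or $\eta$ decreases, because $e^{-F}$ is an $L^\eta$ norm under the uniform law on $[-1,2]^K$. Integrating over the cube $\ell(c/|c|)+[0,1/T]^K$ gives
$$F(c)\le H(c)+1+\frac{K\log(3T)}\eta\qquad\text{for }|c|\le T. \tag{3}$$
If $m$ is the mean of $\mu_{c+d}$, expanding the relative entropy gives
$$F(c+d)-F(c)=\langle d,m\rangle+\frac1\eta\mathrm{KL}(\mu_{c+d}\,\|\,\mu_c). \tag{4}$$

**Deep points.** Let $\mathcal D_c(\tau)$ be the set of $w$ such that every closed halfspace containing $w$ has $\mu_c$-mass at least $\tau$. For $0<\tau\le 1/e$, this is a nonempty compact convex subset of $\mathcal O$.

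A *$\Lambda$-strategy for $\mathcal D$* is a forecasting rule that randomizes over already queried forecasts and satisfies the following guarantee. On every outcome sequence of length at most $T$, with count vector $d$, its expected loss is at most $\min_{w\in\mathcal D}\langle d,w\rangle+\Lambda$. For a known set $\mathcal D$, deciding whether such a rule exists requires no queries.

> **Algorithm 1** (parameter $b\ge K$)
>
> **Initialize:** $\Lambda=2K$ and $R=\lceil2+3K\log(3T)/b\rceil$. Query the uniform distribution.
>
> Repeat until the game ends:
> 1. Let $c$ be the outcome counts so far and set $\eta=b/(3\Lambda)$. Make queries, as in Lemma 6, until $\mathcal D_c(e^{-11b})\subseteq\mathcal I$.
> 2. If there is no $\Lambda$-strategy for $\mathcal D_c(e^{-4b})$, double $\Lambda$ and return to Step 1.
> 3. Otherwise follow such a strategy. This *phase* is *completed* as soon as its own outcome counts $d$ satisfy $\mathrm{KL}(\mu_{c+d}\|\mu_c)>b$.
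> 4. If $2R$ phases have been completed with the current $\Lambda$, double $\Lambda$.

**Theorem 5.** *For every $\ell\in\mathcal L$, Algorithm 1 makes $e^{O(b)}\log^4T$ queries and has $\mathrm{Reg}_\ell\le48R\,(V_T(\ell)+K)$.*

Theorem 1(a) follows by taking $b$ to be a small constant multiple of $\log Q$. We need two geometric lemmas, proved in Section 5.

**Lemma 6 (Exploration).** *Step 1 can be carried out with $e^{O(b)}\log^2T$ queries.*

**Lemma 7 (Depth).** *Let $b\ge K\ge2$.*

*(i) If $\mathrm{KL}(\mu_{c+d}\|\mu_c)\le b$, then the mean of $\mu_{c+d}$ lies in $\mathcal D_c(e^{-4b})$.*

*(ii) If $w\in\mathcal D_c(e^{-4b})$, $a\in\mathcal O$ and $\eta\langle c,a-w\rangle\le2b$, then $(w+a)/2\in\mathcal D_c(e^{-11b})$.*

*Proof of Theorem 5.*

**Step 2 succeeds whenever $\Lambda\ge24(V+K)$.** The set $\mathcal D=\mathcal D_c(e^{-4b})$ lies in $\mathcal I\cap\mathcal O$, so it satisfies the hypothesis of Lemma 4. The resulting pairs have $a_t\in\mathcal O$ and $\eta\langle c,a_t-w_t\rangle\le\eta(V+1)\le b$. By Lemma 7(ii) and Step 1, their midpoints lie in $\mathcal I$. Playing these midpoints is a $(6V+23K+1)$-strategy.

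**Loss in one phase.** Consider a completed phase with counts $d$ and last outcome $y$. By continuity, there is $u\in[0,1]$ such that $d'=d-uy$ has $\mathrm{KL}(\mu_{c+d'}\|\mu_c)=b$. The mean $m$ of $\mu_{c+d'}$ lies in $\mathcal D$ by Lemma 7(i). By (4), the expected loss in the phase is at most
$$\langle d,m\rangle+\Lambda\le F(c+d')-F(c)-3\Lambda+2+\Lambda\le F(c+d)-F(c)-\Lambda .$$
Here we used $F(c+d')\le F(c+d)+1$ and $\Lambda\ge3$. If the last phase is not completed, comparison with the mean of $\mu_{c+d}$ bounds its loss by $F(c+d)-F(c)+\Lambda$.

**Total regret.** Between phases, $F$ can only increase. Let $\Lambda_f$ be the value of $\Lambda$ in the last phase. Summing over phases and applying (3) bounds the regret by
$$R\Lambda_f-\sum_{\text{completed phases}}\Lambda .$$
If $\Lambda_f$ was set in Step 4, the sum is at least $2R\cdot\Lambda_f/2$, and the regret is nonpositive. Otherwise $\Lambda_f\le48(V+K)$.

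**Number of queries.** We always have $\mathrm{KL}(\mu_{c+d}\|\mu_c)\le3\eta T=bT/\Lambda$, so no phase is completed once $\Lambda\ge T$. Since $V\le2T$, the parameter $\Lambda$ takes $O(\log T)$ values. For each value, Step 1 runs at most $2R+1=O(\log T)$ times. Lemma 6 finishes the proof. ∎

## 5 Analysis of the deep points

*Proof of Lemma 6.* Let $\tau=e^{-11b}$. If $c\ne0$, first query $c/|c|$. From then on, $Z_c(\mathcal O)\le e^{-\eta H(c)}$.

Suppose some point of $\mathcal D_c(\tau)$ lies outside $\mathcal I$. Separating it from $\mathcal I$ by a halfspace gives a convex body $A\subseteq\mathcal O\setminus\mathcal I$ with $Z_c(A)\ge\tau Z_c(\mathcal O)$. We show how to remove a $2^{-O(K)}$ fraction of its mass from $\mathcal O\setminus\mathcal I$.

Let $g(x)=\eta\langle c,x\rangle-\min_A\eta\langle c,\cdot\rangle$, let $G_s=\{x\in A:g(x)\le s\}$, and put $G=G_K$. Convexity gives $\mathrm{vol}\,G_s\le(s/K)^K\,\mathrm{vol}\,G$ for $s\ge K$. Hence
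$$\int_Ae^{-g}=\int_0^\infty e^{-s}\,\mathrm{vol}\,G_s\,ds\le\Big(1+\frac{K!}{K^K}\Big)\mathrm{vol}\,G\le2\,\mathrm{vol}\,G,$$
and every $E\subseteq G$ satisfies
$$Z_c(E)\ge\frac{e^{-K}}2\cdot\frac{\mathrm{vol}\,E}{\mathrm{vol}\,G}\cdot Z_c(A). \tag{5}$$

The average of $\mathrm{vol}(G\cap(2x-G))$ over $x\in G$ is $2^{-K}\mathrm{vol}\,G$. So $G$ contains a convex body $x_0+U$ with $U=-U$ and $\mathrm{vol}\,U\ge2^{-K}\mathrm{vol}\,G$. Let $X$ be a maximal $\frac14$-separated subset of $\frac12U$, in the norm with unit ball $U$. Then $|X|\le5^K$ and $\frac12U\subseteq X+\frac14U$. Comparing support functions gives $\frac14U\subseteq\mathrm{conv}\,X$.

Probe every point of $x_0+X$. There are two cases.

- All of these points end up in $\mathcal I$. Then so does $x_0+\frac14U$.
- Some point $x_0+x$ leaves $\mathcal O$. Then so does at least half of the symmetric body $x_0+x+\frac12U\subseteq G$.

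In either case, a subset of $G$ of relative volume at least $8^{-K}$ leaves $\mathcal O\setminus\mathcal I$. By (5), the quantity $Z_c(\mathcal O\setminus\mathcal I)$ is multiplied by at most $1-\frac12(8e)^{-K}\tau$.

Repeat with the updated bodies. By (3), another repetition is needed only if
$$Z_c(\mathcal O\setminus\mathcal I)\ge\tau Z_c(\mathcal O)\ge\tau(3T)^{-K}e^{-\eta(H(c)+1)}.$$
Since $K\le b$ and $\eta\le b$, there are $e^{O(b)}\log T$ repetitions. Each uses $O(5^KK\log T)$ queries. ∎

*Proof of Lemma 7.* (i) A closed halfspace $\mathcal H$ containing the mean has $\mu_{c+d}(\mathcal H)\ge1/e$. The data processing inequality gives $b\ge e^{-1}\log(1/\mu_c(\mathcal H))-\log2$, so $\mu_c(\mathcal H)\ge e^{-4b}$.

(ii) Let $f$ be the density of $\mu_c$ and let $\tau=e^{-4b}$. Since $\log f$ is affine on $\mathcal O$, any $v\in\mathcal O$ and $E\subseteq\mathcal O$ satisfy
$$\mu_c\Big(\frac{E+v}2\Big)=2^{-K}\int_E\sqrt{f(x)f(v)}\,dx\ge2^{-K}\mu_c(E)\sqrt{\frac{f(v)}{\sup_Ef}}. \tag{6}$$
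First take $v$ to maximize $f$, and take $E=\{x\in\mathcal O:f(x)\le f(w)\}$, which has mass at least $\tau$. This gives $\sqrt{f(w)/\max f}\ge2^{-K}\tau$. Consequently, $\sqrt{f(a)/\max f}\ge2^{-K}\tau e^{-b}$.

Now let $\mathcal H$ be a closed halfspace containing $(w+a)/2$. The halfspace $2\mathcal H-a$ contains $w$. Applying (6) with $v=a$ and $E=\mathcal O\cap(2\mathcal H-a)$ gives $\mu_c(\mathcal H)\ge4^{-K}\tau^2e^{-b}\ge e^{-11b}$. ∎

## 6 A matching lower bound

**Proposition 8.** *Let $N,n,J$ be positive integers, with $N$ larger than a universal constant, and suppose that*
$$K\ge2n+3,\qquad K\log T\le N,\qquad N^{100J}\le T,\qquad 2(Q+1)\le N^n.$$
*Let $m=\lfloor(K-1)/(2n+2)\rfloor$. Then $\rho(K,T,Q)=\Omega(mJ)$.*

*Proof of Theorem 1(b).* Binary 0-1 loss has $V_T=\Omega(\sqrt T)$, which exceeds $K$, so $\rho\ge1/2$. Let $Q'=Q+K\log T$.

If $Q'\le T^{1/200}$, apply Proposition 8 with $N=\lceil2Q'\rceil$, $n=1$ and $J=\lfloor\log T/(100\log N)\rfloor$. Otherwise take $N=\lfloor T^{1/100}\rfloor$, $J=1$ and $n=\lceil\log(2Q')/\log N\rceil$. If this choice has $K<2n+3$, then $K\log T/\log Q'=O(1)$ and there is nothing more to prove. In the remaining cases, $mJ=\Omega(K\log T/\log Q')$. ∎

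### 6.1 The construction

The outcomes consist of one *null* outcome and $m$ blocks. Block $i$ has two *bets* $(i,\sigma)$ and $2n$ *keys* $(i,h,\sigma)$, where $\sigma=\pm1$ and $h\in[n]$. Leftover outcomes have zero loss.

The loss is a sum of $mJ\le N$ *gadgets* $g=(i,j)\in[m]\times[J]$, ordered lexicographically. Set
$$\delta_j=N^{-3j},\qquad\epsilon_j=N^{-3j-3},\qquad\omega_j=N^3\epsilon_j^2,\qquad\kappa_j=T^{-2/3}N^{-13j},\qquad\gamma=\frac{28N^5}T .$$

**Secrets.** Independently for each gadget, draw $\theta_g\in[-1,1]$ with density $\cos^2(\pi\theta/2)$, and draw $\xi_g$ uniformly from $[N]^n$. Put $x_{i,0}=0$ and $x_{i,j}=x_{i,j-1}+2\delta_j\xi_{i,j}$. Let $B_{i,j}$ be the open Euclidean ball of radius $\delta_j$ around $x_{i,j}$.

Given $x_{i,j-1}$, the $N^n$ candidates for $B_{i,j}$ are disjoint, and all lie within distance $\delta_{j-1}/2$ of $x_{i,j-1}$. Thus the balls of a block are nested inside the unit ball, and $\|x_{i,k}-x_{i,j}\|\le\delta_j/2$ for $k\ge j$.

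**Actions.** An action for one gadget is a point $a=(s,q,r,z,\zeta)$, with $z\in\mathbb R^n$ and the other entries real. The *public* actions form the convex set
$$A^0=\{|s|\le r,\ \ |q|\le1-r,\ \ \|z\|^2\le\zeta\le1\}.$$
Gadget $g=(i,j)$ also has a *hidden* action
$$a_g^*=(\theta_g,\ 0,\ 1,\ x_g,\ \|x_g\|^2-\delta_j^2).$$
Its action set is $A_g=\mathrm{conv}(A^0\cup\{a_g^*\})$, and its loss $L_g(a,y)$ is as follows.

| Outcome $y$ | $L_g(a,y)$ |
|---|---|
| null | $-\gamma r$ |
| bet $(i,\sigma)$ | $\epsilon_j^2s^2-2\epsilon_j\sigma(s+q)+\omega_j(q^2+r^2+4r)$ |
| bet of a later block | $N^{-3}(r^2+4r)$ |
| key $(i,h,\sigma)$ | $\kappa_j(\zeta/n-2\sigma z_h)$ |
| anything else | $0$ |

Only the coordinate $s$ is costly to learn. Once bets are plentiful, it pays to set $r=0$, which forces $s=0$. Suitable keys can keep $r$ positive, but only through the hidden action, whose value of $s$ is $\theta_g$.

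**The proper loss.** Suppose a forecast $p$ gives the keys of block $i$ total mass $\nu>0$. Define $u=u_i(p)\in\mathbb R^n$ by $u_h=n(p_{i,h,+}-p_{i,h,-})/\nu$. The keys contribute
$$\frac{\kappa_j\nu}n\big(\zeta-2\langle u,z\rangle\big) \tag{7}$$
to the expected loss of gadget $g=(i,j)$. The expression $\zeta-2\langle u,z\rangle+\|u\|^2$ is nonnegative on $A^0$. At $a_g^*$, it equals $\|u-x_g\|^2-\delta_j^2$.

Say that $p$ *hits* $g$ if $\nu>0$ and $u_i(p)\in B_g$. If $p$ does not hit $g$, then $A^0$ contains a minimizer of the expected loss over $A_g$. This is clear if $\nu=0$. Otherwise, replace the last two entries of $a_g^*$ by $(z,\|z\|^2)$, where $z=x_g+\delta_j(u-x_g)/\|u-x_g\|$. The resulting action is public, and its value in (7) is no larger.

When $p$ does not hit $g$, let $a_g(p)$ be the least-norm minimizer of the expected loss over $A^0$. When it does, use the least-norm minimizer over $A_g$. Then
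$$L(p,y)=\sum_gL_g(a_g(p),y)$$
is a proper loss. Each summand is at most $N^{-2}$ in absolute value, so $\ell=KL$ belongs to $\mathcal L$. Proposition 8 follows from the next two lemmas.

### 6.2 A forecaster who knows the loss

**Lemma 9.** *For every choice of the secrets, $V_T(L)=O(\log N)$.*

*Proof.* By (1), randomized forecasts can match any tuple of actions to arbitrary accuracy. We may therefore choose actions directly, separately for each gadget $g=(i,j)$. Let $v_i$ be the total number of bets of block $i$.

**Two base learners.** We use a diagonal version of adaptive gradient descent (Bartlett et al., 2007). The loss in round $t$ is quadratic, with diagonal Hessian $2\,\mathrm{diag}(h_t)$. Let $g_t$ be its gradient at the current action $a_t$, and let $M_t=\mathrm{diag}(1/N+\sum_{k\le t}h_k)$. Project $a_t-\frac12M_t^{-1}g_t$ onto the action set in the $M_t$-norm. The regret to any $a$ in round $t$ is then at most
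$$\|a_t-a\|^2_{M_{t-1}}-\|a_{t+1}-a\|^2_{M_t}+\tfrac14\|g_t\|^2_{M_t^{-1}}.$$
The action set has diameter $O(1)$, so the total regret is at most $O(1/N)+\frac14\sum_t\|g_t\|^2_{M_t^{-1}}$. The sum has three parts.

- On nulls and keys, $\|g_t\|^2\le5T^{-4/3}$. These rounds contribute $O(NT^{-1/3})=O(1/N)$.
- On bets, the coordinates $q$ and $r$ satisfy $g^2\le100N^{-3}h$. They contribute $O(N^{-3}\log(NT))=O(1/N)$.
- On bets of block $i$, the coordinate $s$ has $|g|\le4\epsilon_j$ and $h=\epsilon_j^2$. Over $v$ such bets, it contributes at most $4\log(1+N\epsilon_j^2v)$.

The *free* learner runs this method on $A_g$, and has regret $4\log(1+N\epsilon_j^2v)+O(1/N)$. The *tied* learner runs it on $A_g\cap\{s=\theta_gr\}$, after eliminating $s$. On bets of block $i$, its $r$ coordinate has $|g|\le10\epsilon_j$ and $h\ge\omega_j$, so the second estimate still applies. Its regret against actions with $s=\theta_gr$ is therefore $O(1/N)$.

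**Combining them.** Use the free learner until the number of bets of block $i$ first exceeds $(N\epsilon_j)^{-2}$. This initial period costs $O(1/N)$ against every action.

Then start fresh copies of both learners. Average their actions by exponential weights with rate $1/9$, giving the free learner prior weight $1/N$. The bet losses are $\frac19$-exp-concave, because $\sum_kg_k^2/(2h_k)\le9$ over the coordinates they involve. The other losses are linear with range $O(T^{-2/3})$, and cost $O(T^{-1/3})$ in total by Hoeffding's lemma. The combination therefore has regret $O(1/N)$ to the tied learner and $O(\log N)$ to the free learner.

**Most comparators are tied.** Write an action as $\alpha a_g^*+(1-\alpha)a'$ with $a'\in A^0$. Replace $(s',q',r')$ by $(0,s'+q',0)$. The new action lies in $A_g$ and satisfies $s=\theta_gr$.

Let $\Delta=(1-\alpha)r'$. The replacement preserves $s+q$, raises each of $s^2$ and $q^2$ by at most $2\Delta$, and lowers $r$ by $\Delta$. It changes the total loss by at most
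$$\Delta\Big(\gamma T-\omega_jv_i-4N^{-3}\sum_{i'>i}v_{i'}\Big).$$
If the bracket is nonpositive, some best action in hindsight is tied. Hence gadget $(i,j)$ has regret $O(1/N)$ unless
$$N^{-2}<\epsilon_j^2v_i\le28N^2\qquad\text{and}\qquad\sum_{i'>i}v_{i'}\le7N^8. \tag{8}$$
Consecutive values of $\epsilon_j^2$ differ by a factor $N^6$, so at most one gadget per block satisfies (8). Moreover, (8) forces $v_i>N^{10}$, which excludes every earlier block. So at most one gadget satisfies (8), and its regret is $O(\log N)$. There are at most $N$ others. ∎

### 6.3 A forecaster with few queries

**Lemma 10.** *For every forecaster with at most $Q$ queries, there are secrets for which $\mathrm{Reg}_L=\Omega(mJ\log N)$.*

*Proof.* Draw the secrets at random. Play one *stage* of $\lfloor T/N\rfloor$ rounds for each gadget, in order, and fill the remaining rounds with nulls. Put
$$\beta_j=\frac{N^2}{T\epsilon_j^2},\qquad \nu_j=\frac1{T\kappa_j\delta_{j-1}^2}\le\frac1{2N}.$$
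In stage $g=(i,j)$, outcomes are i.i.d. given the secrets, with the following law.

- Bet $(i,\sigma)$ has probability $\beta_j(1+\sigma\epsilon_j\theta_g)/2$.
- For $i'\le i$, key $(i',h,\sigma)$ has probability $\nu(1+\sigma u_h)/(2n)$. Here $(\nu,u)=(\nu_j,x_{i,j-1})$ if $i'=i$, and $(\nu,u)=(\frac1{2N},x_{i',J})$ if $i'<i$.
- The null has the remaining probability, which is at least $1/4$.

We compare the forecaster with the tuple of hidden actions, which is optimal on the final nulls. For one round of stage $g$, we bound each gadget's expected excess loss over its hidden action. Nulls contribute at least $\gamma(1-r)/4\ge0$. This settles the gadgets of later blocks, which suffer no other loss.

**Earlier gadgets have nonnegative excess.** Consider an earlier gadget at level $k$, and write its action as $\alpha a^*+(1-\alpha)a'$ with $a'\in A^0$. The vector $u$ is within $\delta_k/2$ of this gadget's center. By (7), the keys contribute at least $(1-\alpha)\frac{3}{4N}\nu\kappa_k\delta_k^2$.

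If the gadget is in block $i$, bets contribute at least $-7(1-\alpha)\omega_k\beta_j$. The keys outweigh this, since
$$\frac3{4N}\nu_j\kappa_k\delta_k^2=\frac{3N^{19(j-k)-7}}{4T}\ge\frac{7N^{6(j-k)+5}}T=7\omega_k\beta_j .$$
If it is in an earlier block, bets contribute at least $-6(1-\alpha)N^{6J+5}/T$. The keys again outweigh this, since they contribute at least $\frac38(1-\alpha)N^{14J-2}/T$.

**The remaining gadgets of block $i$.** For level $k\ge j$, the keys contribute at least $-\nu_j\kappa_k\delta_{j-1}^2\ge-1/T$. For $k>j$, bets contribute at least $-10\epsilon_k\epsilon_j\beta_j\ge-1/T$. For $k=j$, bets contribute at least
$$\beta_j\big(\epsilon_j^2(s-\theta_g)^2-7\omega_j(1-r)\big).$$
The nulls cancel the negative term, because $7\beta_j\omega_j=\gamma/4$.

Let $s_t$ be the $s$ coordinate of $a_g(P_t)$. The expected excess loss in round $t$ is therefore at least
$$\frac{N^2}T\,\mathbb E(s_t-\theta_g)^2-\frac{2J}T. \tag{9}$$

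**The queries usually miss $\theta_g$.** Let $\tilde L$ be the proper loss obtained by deleting the hidden actions of the gadgets $(i,k)$ with $k\ge j$. The balls are nested, so $L(p,\cdot)=\tilde L(p,\cdot)$ unless $p$ hits $g$.

Run the forecaster up to round $t$ with $\tilde L$ in place of $L$, using the same outcomes and internal randomness. Let $\tilde s_t$ be the resulting coordinate. This run and $\theta_g$ are jointly independent of $\xi_g$. Its queries and its forecast in round $t$ hit at most $Q+1$ of the $N^n$ candidate balls. Conditionally on this run and $\theta_g$, we thus have $s_t=\tilde s_t$ with probability at least $1/2$. Hence
$$\mathbb E(s_t-\theta_g)^2\ge\tfrac12\,\mathbb E(\tilde s_t-\theta_g)^2 .$$

The estimate $\tilde s_t$ depends on $\theta_g$ only through the outcomes of the current stage. Each of these has Fisher information at most $2\beta_j\epsilon_j^2=2N^2/T$, and the prior has information $\pi^2\le10$. The van Trees inequality (Gill and Levit, 1995) says that the mean squared error is at least the reciprocal of the total information. After $k$ rounds of the stage, it gives
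$$\mathbb E(\tilde s_t-\theta_g)^2\ge\frac1{10+2kN^2/T}.$$
Summing (9) over the stage yields at least $\frac14\log(N/10)-2\ge\frac18\log N$. Sum over the $mJ$ stages, and fix secrets and outcomes that attain the average. ∎

## 7 Discussion and future work

**Small budgets and few outcomes.** The lower bound holds for every $Q$, but our algorithm needs $Q\ge2^{\Omega(K)}$. We do not know whether the same tradeoff is attainable from $Q=\mathrm{poly}(K,\log T)$ onward. The lower bound uses five outcomes, and its losses depend on $T$ and $Q$. It therefore concerns guarantees that are uniform over losses.

**Running time.** Algorithm 1 is efficient in queries only, since Step 2 solves a game whose cost we have not bounded. The lower bound does apply to running time: with black-box access, time $T^{O(1)}$ forces a factor $\Omega(K)$. It remains open whether $O(K)$ is attainable in that time.

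## References

- J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.
- I. Attias, S. Hanneke and A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
- I. Bárány and D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
- P. Bartlett, E. Hazan and A. Rakhlin. Adaptive online gradient descent. NeurIPS, 2007.
- A. Chernov and V. Vovk. Prediction with expert evaluators' advice. ALT, 2009.
- T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
- P. Dewasurendra. Dirichlet Follow-the-Leader closes the gap in simultaneous multiclass U-calibration. arXiv:2608.06656, 2026.
- D. Foster, A. Rakhlin and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. COLT, 2018.
- R. Frongillo, H. Luo, N. Mehta and J. Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026a.
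- R. Frongillo, H. Luo, N. Mehta and J. Schneider. Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026b.
- K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.
- R. Kleinberg, R. Paes Leme, J. Schneider and Y. Teng. U-calibration: forecasting for an unknown agent. COLT, 2023.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- H. Luo, S. Senapati and V. Sharan. Optimal multiclass U-calibration error and beyond. NeurIPS, 2024.
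- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- C. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 2008.
- N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.
- J. Weibel, P. Gaillard, W. Koolen and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

## Appendix A. Serving several agents at once

We merge copies of Algorithm 1 by defensive forecasting, following Chernov and Vovk (2009). Their mixability assumption is replaced by a variance bound that holds for every loss in $\mathcal L$.

**Theorem 11.** *Let $T$ and $Q$ be as in Theorem 1(a). Given query access to $\ell_1,\dots,\ell_M\in\mathcal L$, one forecaster makes $Q+O(KT\log T)$ queries to each loss and guarantees, for all $j$ simultaneously,*
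$$\mathrm{Reg}_{\ell_j}=O\Big(1+\frac{K\log T}{\log Q}+\log(M\log T)\Big)\cdot\big(V_T(\ell_j)+K\big).$$

**Lemma 12.** *Let $p\in\Delta_K$, $a\in\mathcal A$ and $d(y)=\langle\ell(p)-a,y\rangle$. Let $-D\le0$ and $\sigma^2$ be the mean and variance of $d(y)$ under $y\sim p$. If $\lambda>128(V+1)$, then $\sigma^2\le\lambda D+\lambda^2/T$.*

*Proof.* Suppose otherwise. Then $D<\sigma^2/\lambda$ and $n=\lfloor\lambda^2/(64\sigma^2)\rfloor\le T$. Since $\sigma^2\le4$, the number $u=\sigma\sqrt n$ lies in $[\lambda/16,\lambda/8]$.

For i.i.d. outcomes with law $p$, let $X=\sum_{t\le n}(d(y_t)+D)$. Then $\mathbb EX=0$, $\mathbb EX^2=u^2$ and $\mathbb EX^4\le3u^4+16u^2\le4u^4$. Hölder's inequality gives $\mathbb E|X|\ge u/2$. By Lemma 2 and the bound $H(c)\le\min\{\langle c,\ell(p)\rangle,\langle c,a\rangle\}$,
$$V\ge\mathbb E(X-nD)_+\ge\frac u4-\frac{u^2}\lambda\ge\frac u8\ge\frac\lambda{128},$$
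a contradiction. ∎

*Proof of Theorem 11.* Run Algorithm 1 for each loss. Let $a_t^j$ be the expected loss vector of the forecast that copy $j$ proposes in round $t$. It is determined by the past outcomes.

For each $j$ and each power of two $\lambda\in[4,768T]$, define
$$\chi_t^{j,\lambda}(p,y)=\frac{d(y)+D}\lambda-\frac{\sigma^2}{\lambda^2},$$
where $d,D,\sigma$ are as in Lemma 12 for $\ell_j$, $p$ and $a_t^j$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_{y\sim p}\exp\chi_t^{j,\lambda}(p,y)\le1$.

Give the pair $(j,\lambda)$ the weight $\exp\big(\sum_{s<t}\mathbb E\,\chi_s^{j,\lambda}(P_s,y_s)\big)$. Let $v(p)_i$ be the weighted average of $\exp\chi_t^{j,\lambda}(p,e_i)-1$. Then $v(p)\in[-1,2]^K$ and $\langle p,v(p)\rangle\le0$ for every $p$. Lemma 3 therefore finds a law for $P_t$ with $\mathbb E\,v(P_t)\le\mathbf 1/T$, using $O(K\log T)$ queries to each loss.

By Jensen's inequality, the total weight grows by a factor of at most $1+1/T$ per round. There are $O(M\log T)$ pairs, so each satisfies
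$$\sum_t\mathbb E\,\chi_t^{j,\lambda}(P_t,y_t)\le O(1)+\log(M\log T).$$
For agent $j$, take the smallest power of two $\lambda>128(V_T(\ell_j)+1)$. Lemma 12 gives $d(y)\le\lambda\chi_t^{j,\lambda}(p,y)+\lambda/T$. The common forecasts thus cost agent $j$ at most $\lambda\big(O(1)+\log(M\log T)\big)$ more than its own copy of Algorithm 1, and Theorem 5 completes the proof. ∎
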